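\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hardness of Mixed Regression via Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixed linear regression with $L$ signals in dimension $p$, i.i.d.~Gaussian features, Gaussian noise and equal proportions. At low noise, exhaustive search recovers all the signals from $Lp\,\mathrm{polylog}(p)$ observations. We prove that, for $L\ge\sqrt p\log^2p$, polynomial-time algorithms need at least of order $L^2\sqrt p/\log p$ observations to achieve any non-vanishing correlation with a signal, even if the other $L-1$ signals are revealed. The only assumption is the polynomial hardness of Learning with Errors, which follows from the worst-case hardness of lattice problems. In particular, no efficient estimator has sample complexity $\mathrm{poly}(p)L^{2-c}$ with $c>0$. For detecting the presence of one more signal, we show that $L^2\sqrt p$ is the computational threshold up to logarithmic factors.

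The hard instances have independent Gaussian signals, with no sparsity, intercepts or periodic structure. They include the standard model with signals of two different variances. They also include the model with identically distributed signals, any fixed fraction of Gaussian outliers, and any inverse-polynomial noise level. The proof writes the Gaussian noise density as a low-frequency term, which carries little information, plus a mixture of periodic terms, which are pseudorandom.
\end{abstract}

\noindent\textbf{Keywords:} Mixed Linear Regression, Statistical-Computational Gap, Learning with Errors, Approximate Message Passing

\section{Introduction}

This paper asks how many observations an efficient algorithm needs in order to estimate a mixture of many regressions. Let $\beta^{(1)},\dots,\beta^{(L)}\in\reals^p$ be unknown signals. In mixed linear regression (MLR) we observe pairs $(X_i,Y_i)$ with
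\begin{equation}
Y_i=\ip{X_i}{\beta^{(c_i)}}+\epsilon_i,\qquad i\in[n].
\label{eq:MLR}
\end{equation}
The features $X_i\sim\normal(0,I_p/p)$, the noise variables $\epsilon_i\sim\normal(0,\sigma^2)$ and the labels $c_i\sim\mathrm{Uniform}[L]$ are independent, and the labels are not observed. The model is a special case of mixed generalized linear models, of mixture-of-experts, and of the matrix GLM of \citet{TV23}. Lower bounds for \eqref{eq:MLR} therefore apply to these classes as well.

\subsection{The Cost of Unknown Labels}

If the labels were observed, then of order $Lp$ observations would be necessary and sufficient. At low noise, hiding the labels costs only logarithmic factors, provided that exponential time is allowed (Proposition \ref{prop:scan}).

Moment-based estimators pay much more. One signal contributes a fraction $1/L$ of each population moment, while all the observations contribute to the sampling error. For example, an average of the vectors $Y_iX_i$ resolves the contribution of one signal only when $n$ is of order $L^2p$. The question is whether the second factor of $L$ is a defect of these estimators or a property of the problem.

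\subsection{Approximate Message Passing and Computational Limits}

\citet{TV23} introduced an approximate message passing (AMP) algorithm for \eqref{eq:MLR} and computed its limiting error for fixed $L$ and fixed $n/p$. Their work is motivated by the sub-optimal sample complexity of earlier estimators, and they recall the conjecture that AMP cannot be improved upon in polynomial time. Behind this conjecture is the belief that estimation problems can have a \emph{hard phase}: a range of sample sizes in which the signals are determined by the data but cannot be found efficiently.

Evidence for a hard phase usually concerns a restricted class of algorithms, such as first-order methods \citep{CMW20}, statistical queries or low-degree polynomials. Such evidence needs care in MLR at low noise. Noiseless MLR with $\beta^{(1)}=-\beta^{(2)}$ is solved by lattice basis reduction from $p+1$ observations, fewer than AMP requires \citep{AHSS17,SZB21}. We therefore look for a lower bound that covers \emph{all} polynomial-time algorithms.

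\subsection{Main Contributions}

We prove that MLR has a hard phase, assuming that the Learning with Errors (LWE) problem cannot be solved in polynomial time. Theorem \ref{thm:est} shows that if $L\ge\sqrt p\log^2p$ and
\[
n=o\big(L^2\sqrt p/\log p\big),
\]
then no efficient estimator correlates with $\beta^{(1)}$, even when it is given the other signals. On the same instances with $\sigma\le(\log p)^2/L$, exhaustive search succeeds with $O(Lp\log^3p)$ observations. For $L=p$, for example, the two sample sizes are $p^{2.5}$ and $p^2$ up to logarithms. To our knowledge, this is the first statistical-computational gap for \eqref{eq:MLR} with dense signals that is derived from a standard hardness assumption.

Theorem \ref{thm:det} treats the problem of testing whether the data contain one more signal. There we determine the computational threshold up to logarithmic factors: it is $L^2\sqrt p$. For estimation, a factor $\sqrt p$ remains between Theorem \ref{thm:est} and the scale $L^2p$. Proposition \ref{prop:full} shows that any polynomial improvement on $L^2p$ would give an algorithm for a continuous form of LWE that is exponentially better than guessing.

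The results have two further limitations. They require $L$ to grow with $p$, so they do not settle the optimality of AMP for fixed $L$. They also require either signals of two different variances or a small fraction of outliers. Identically distributed Gaussian signals with no outliers are not covered.

\paragraph{Technical Ideas.}
An LWE sample reveals an inner product modulo one. Reductions from LWE therefore tend to produce distributions with periodic structure, and \eqref{eq:MLR} has none. We create this structure through a latent variable. Lemma \ref{lem:decomp} writes the noise density as a function band-limited to frequency $\Gamma$, plus a positive mixture of centered periodic densities with frequencies above $\Gamma$. The mass of the mixture is $O(\Gamma)$ \emph{however small $\sigma$ is}. Since one signal has weight only $1/L$, the observations from the rest of the population can absorb the negative parts of this decomposition.

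The band-limited term cannot be generated from LWE samples, and at the sample sizes of interest it is not negligible. We treat it as leakage about the LWE secret. It reveals about $\Gamma/L^2$ nats per observation, and LWE with a binary secret tolerates $o(p)$ nats of leakage, by an argument of \citet{GKPV10}. Embedding a secret of dimension $p$ requires $\Gamma\approx\sqrt p$. The condition $n\Gamma/L^2\ll p$ then gives the threshold.

\subsection{Other Related Work}

\paragraph{Algorithms for many signals.}
The dependence of the running time on $L$ was improved from exponential \citep{LL18} to subexponential \citep{CLS20} and then to quasi-polynomial \citep{DK20}. \citet{DK25} learn the joint law in polynomial time at constant noise. \citet{CQW26} do so at every noise level, and recover the signals exactly when $\sigma=0$. Their sample size is a large polynomial. Theorem \ref{thm:est} shows that, for estimating the signals in the noisy model, no such polynomial can be subquadratic in $L$.

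\paragraph{Lower bounds for regression.}
For two sparse signals, computational gaps in the sparsity were studied by \citet{FLWY18}, \citet{BB20} and \citet{AV23}. Statistical query lower bounds are known for list-decodable regression with adversarial outliers \citep{DKPPS21} and for heteroskedastic regression \citep{CS26}. The closest result in form is that of \citet{DGKLP25}. They prove a statistical query lower bound of order $\sqrt p/\alpha^2$, up to logarithms, for a single regression whose additive noise vanishes with probability $\alpha$. Their noise is a discrete Gaussian, so their instance consists of parallel hyperplanes and is not of the form \eqref{eq:MLR}.

\paragraph{Reductions from lattice problems.}
Continuous LWE was introduced by \citet{BRST21}. We use the method of \citet{GVV22} for turning uniform LWE vectors into Gaussian features. Related reductions give hardness for periodic neurons \citep{SZB21}, agnostic learning \citep{DKR23} and sparse regression \citep{GVV24}. Averaging discrete Gaussians over their spacing was used by \citet{DKMR22} to construct hard instances for learning halfspaces. Here the target density is prescribed, which is why an exact decomposition and a treatment of its low frequencies are needed.

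\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\torus=\reals/\Z$. The density of $\normal(0,\sigma^2)$ is $\phi_\sigma$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and TV is total variation distance. All limits are taken as $p\to\infty$.

\paragraph{Efficient algorithms.}
An algorithm is \emph{efficient} if it is a family of randomized circuits of polynomial size. This includes all polynomial-time algorithms. Real inputs are read to polynomially many bits (see Appendix \ref{app:precision}). Two sequences of random variables are \emph{indistinguishable} if the acceptance probabilities of every efficient test differ by $o(1)$.

\paragraph{Learning with Errors.}
Our hardness assumption is the following.

\medskip\noindent\textbf{(A1)} For every constant $c>0$ there are odd primes $q=q(d)$, bounded by a polynomial in $d$, with the following property for every polynomial $m=m(d)$. Let $C\in\Z_q^{m\times d}$, $t\in\Z_q^d$ and $u\in\torus^m$ be uniform, and let $e\sim\normal(0,d^{-2c}I_m)$, all independent. Then every efficient test has advantage $d^{-\omega(1)}$ in distinguishing $(C,\;Ct/q+e \bmod 1)$ from $(C,u)$.

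\medskip\noindent This is the standard decision LWE assumption. It holds if approximating the length of the shortest vector of a worst-case lattice, within any fixed polynomial factor, is hard for polynomial-size quantum circuits \citep{Reg09,PRS17}.

\subsection{Model Assumptions}

Fix a constant $a\ge1$. We assume throughout that $L\to\infty$, that $L,n\le p^a$, and that $p^{-a}\le\sigma\le1$. Put
\[
T=\sqrt{20a\log p}.
\]
We allow a fraction $\kappa$ of outliers: independently for each $i$, with probability $\kappa$ the response in \eqref{eq:MLR} is replaced by an independent $\normal(0,T^2)$ variable. Each signal then has proportion $\alpha=(1-\kappa)/L$. The signals are independent of each other and of all other variables, and we consider two settings.

\medskip\noindent\textbf{(M1) No outliers.} Here $\kappa=0$ and $\sigma\ge(\log p)^2/L$. We take $\beta^{(l)}\sim\normal(0,I_p)$ for $l\le L/2$, and $\beta^{(l)}\sim\normal(0,T^2I_p)$ for $l>L/2$.

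\medskip\noindent\textbf{(M2) Identical priors.} Here $\kappa\in(0,1/2]$ is any constant, and $\beta^{(l)}\sim\normal(0,I_p)$ for all $l$.

\medskip\noindent The priors and the parameters $L,\sigma,\kappa$ are known to the algorithm.

\section{Computational Limits for Mixed Linear Regression}

\paragraph{Main result.}
We measure performance by the normalized squared correlation. The algorithm may return a list of guesses, which also removes the ambiguity in the ordering of the signals.

\begin{theorem}\label{thm:est}
Assume \textbf{(A1)}. Consider \textbf{(M1)} or \textbf{(M2)} with $L\ge\sqrt p\log^2p$ and $n=o(L^2\sqrt p/\log p)$. Suppose that an efficient algorithm receives $\{X_i,Y_i\}_{i\in[n]}$ and $\beta^{(2)},\dots,\beta^{(L)}$, and outputs unit vectors $v_1,\dots,v_J$. Then
\[
\E\bigg[\max_{j\in[J]}\frac{\ip{v_j}{\beta^{(1)}}^2}{\|\beta^{(1)}\|^2}\bigg]\to0.
\]
\end{theorem}

The proof is in Section \ref{sec:pf_est}. By symmetry, the conclusion holds for each of the first $\lfloor L/2\rfloor$ signals in \textbf{(M1)}, and for each signal in \textbf{(M2)}. Taking $L$ to be a large power of $p$ rules out every efficient estimator with sample complexity $p^{O(1)}L^{2-c}$, for any $c>0$.

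\paragraph{Statistical limit.}
The next result shows that the obstruction is computational.

\begin{proposition}\label{prop:scan}
Consider \textbf{(M1)} or \textbf{(M2)} with $\sigma\le L^{-1/2}$. There is a constant $C_a$ such that, if $n\ge C_a(L+L^2\sigma)\,p\log p$, then an estimator that uses only $\{X_i,Y_i\}_{i\in[n]}$ satisfies, after relabeling,
\[
\max_{l\in[L]}\ \frac1p\|\hat\beta^{(l)}-\beta^{(l)}\|^2\le4\sigma^2
\]
with probability tending to one.
\end{proposition}

The proof is in Section \ref{sec:pf_scan}. For $\sigma\le(\log p)^2/L$, every sample size with
\[
Lp\log^3p\ \ll\ n\ \ll\ L^2\sqrt p/\log p
\]
therefore lies in a hard phase.

\subsection{A Sharp Threshold for Detection}

Suppose that $L-1$ signals are known, and we wish to decide whether the remaining sub-population also follows a regression. Let $\mathsf H_1$ be the model above. Let $\mathsf H_0$ be the same model, except that for observations with label $1$ the response is computed from an independent, unobserved copy of $X_i$. The responses have the same marginal law under the two hypotheses.

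\begin{theorem}\label{thm:det}
Consider \textbf{(M1)} or \textbf{(M2)} with $L\ge\sqrt p\log^2p$, and tests that receive the data and $\beta^{(2)},\dots,\beta^{(L)}$.

1) Under \textbf{(A1)}, if $n=o(L^2\sqrt p/\log p)$, then the sum of the two error probabilities of every efficient test tends to one.

2) If $n/(L^2\sqrt p\log p)\to\infty$, then there is an efficient test for which this sum tends to zero.
\end{theorem}

The proof is in Section \ref{sec:pf_det}. It also gives an efficient estimator, with the same side information, whose normalized correlation with $\beta^{(1)}$ tends to one when $n\gg L^2p\log p$.

\subsection{Estimation up to $L^2p$ Observations}

For $\beta\sim\normal(0,I_p)$, consider an oracle that takes a frequency $\omega\ge\Gamma$ and returns
\begin{equation}
\big(X,\ \omega\ip X\beta+e \bmod 1\big),\qquad X\sim\normal(0,I_p/p),\quad e\sim\normal(0,p^{-6a}),
\label{eq:oracle}
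\end{equation}
with fresh $X$ and $e$ on each call. This is continuous LWE with a choice of frequency. Without the oracle, a unit vector has normalized squared correlation at least $c$ with $\beta$ with probability at most $2e^{-cp/2}$.

\begin{proposition}\label{prop:full}
Fix $c,\varepsilon\in(0,1/3)$. Consider \textbf{(M1)} or \textbf{(M2)} with $L\ge p^{2\varepsilon}$ and $n\le L^2p^{1-3\varepsilon}$. Suppose that an efficient algorithm as in Theorem \ref{thm:est} attains normalized squared correlation at least $c$ with probability at least $c$. Then an efficient algorithm with access to \eqref{eq:oracle}, for $\Gamma=p^\varepsilon$, attains the same correlation with $\beta$ with probability at least $\exp(-p^{1-\varepsilon})$, for large $p$.
\end{proposition}

The proof is in Section \ref{sec:pf_full}. If no such algorithm for \eqref{eq:oracle} exists for any $\varepsilon$, then for $L$ any fixed power of $p$ the efficient estimation threshold in the setting of Theorem \ref{thm:est} is $n/p=L^{2+o(1)}$. We do not know how to derive this stronger hypothesis from \textbf{(A1)}, and no other result here uses it.

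\section{Proofs}

Sections \ref{sec:decomp} and \ref{sec:leak} provide the analytic and cryptographic ingredients. Sections \ref{sec:trials} and \ref{sec:remove} combine them into a reduction. The stated results are then proved in order.

\subsection{Decomposing the Noise Density}\label{sec:decomp}

Let $g(\xi)=e^{-2\pi^2\sigma^2\xi^2}$, so that $\phi_\sigma(r)=2\int_0^\infty g(\xi)\cos(2\pi\xi r)\,d\xi$. For $\Gamma\ge1$ define
\begin{equation}
K(r)=2\int_0^\Gamma g(\xi)\cos(2\pi\xi r)\,d\xi.
\qquad\text{Then}\quad \sup_r|K(r)|\le2\Gamma,\quad \int_\reals K^2\le2\Gamma,
\label{eq:K}
\end{equation}
where the last bound is Plancherel's identity together with $g\le1$.

\begin{lemma}\label{lem:decomp}
There is an efficiently samplable pair $(\omega,\Pi)$, where $\omega\ge\Gamma$ and $\Pi$ is a probability density on $\torus$ with $\int_\torus|\Pi'|\le4/\sigma$, such that
\begin{equation}
\phi_\sigma(r)=K(r)+13\,\Gamma\;\E\big[\Pi(\omega r)-1\big]\qquad\text{for all }r\in\reals.
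\label{eq:decomp}
\end{equation}
\end{lemma}

\begin{proof}
By Poisson summation, the wrapped Gaussian density satisfies
\[
\Theta_\omega(t):=\sum_{k\in\Z}\phi_{\sigma\omega}(t-k)=1+2\sum_{k\ge1}g(k\omega)\cos(2\pi kt).
\]
For $\omega\ge1$ we have $\int_\torus|\Theta_\omega'|\le\int_\reals|\phi_{\sigma\omega}'|\le1/\sigma$. Let $G(u)=9(1/3-|u-2/3|)_+$ be the triangular density on $[1/3,1]$. Substituting $\xi=k\Gamma/u$ in the $k$th term of the absolutely convergent series gives
\begin{equation}
\Gamma\int_{1/3}^1\big[\Theta_{\Gamma/u}(\Gamma r/u)-1\big]\frac{G(u)}u\,du
=2\int_\Gamma^\infty g(\xi)S(\xi)\cos(2\pi\xi r)\,d\xi,
\label{eq:combs}
\end{equation}
where $S(\xi)=(\Gamma/\xi)\sum_{k\ge1}G(k\Gamma/\xi)$.

The quantity $S(\xi)$ is the trapezoidal rule for $\int G=1$ with mesh $\Gamma/\xi$. The error of this rule is at most one eighth of the squared mesh times the total variation of $G'$, which is $36$. Hence
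\begin{equation}
|1-S(\xi)|\le5\,\Gamma^2/\xi^2.
\label{eq:trap}
\end{equation}
Put $\Pi_\xi(t)=1+\mathrm{sign}(1-S(\xi))\cos(2\pi t)$. This is a density on $\torus$ with $\int_\torus|\Pi_\xi'|\le4$. Subtracting \eqref{eq:combs} from $\phi_\sigma(r)-K(r)$ leaves
\begin{equation}
\int_\Gamma^\infty\big[\Pi_\xi(\xi r)-1\big]\;2g(\xi)|1-S(\xi)|\,d\xi.
\label{eq:cosines}
\end{equation}

Now sample as follows.
\begin{itemize}
\item With probability $3/13$, draw $u$ from $G$, set $\omega=\Gamma/u$, and return $(\omega,\Theta_\omega)$ with probability $1/(3u)$.
\item With probability $10/13$, draw $u$ uniformly from $(0,1)$, set $\omega=\Gamma/u$, and return $(\omega,\Pi_\omega)$ with probability $g(\omega)|1-S(\omega)|/(5u^2)$. This is at most one by \eqref{eq:trap}.
\end{itemize}
If nothing has been returned, return $\omega=\Gamma$ and $\Pi\equiv1$. The contributions of the two branches to $13\Gamma\,\E[\Pi(\omega r)-1]$ are \eqref{eq:combs} and \eqref{eq:cosines}, respectively.
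\end{proof}

\subsection{LWE with a Partly Revealed Secret}\label{sec:leak}

The next lemma is a version of the leakage theorem of \citet{GKPV10}. We give their argument in the form we need, with a polynomial modulus and with leakage measured by mutual information.

\begin{lemma}\label{lem:leak}
Assume \textbf{(A1)}. Let $s$ be uniform on $\{\pm1\}^p$, and let $(s,Z)$ be efficiently samplable with $I(s;Z)=o(p)$. Let $m$ and $1/\eta$ be polynomially bounded in $p$. Let $A\in\torus^{m\times p}$ and $u\in\torus^m$ be uniform and let $e\sim\normal(0,\eta^2I_m)$, independently of each other and of $(s,Z)$. Then $(Z,A,\,As+e \bmod 1)$ and $(Z,A,u)$ are indistinguishable.
\end{lemma}

\begin{proof}
Let $d=\lfloor\sqrt p\rfloor$. Choose $\vartheta=d^{-c}$ with $\vartheta\sqrt{mp}=o(\eta)$, and take $q$ from \textbf{(A1)}. Let $C\in\Z_q^{m\times d}$ and $D\in\Z_q^{d\times p}$ be uniform, and let $E\in\reals^{m\times p}$ have i.i.d.~$\normal(0,\vartheta^2)$ entries. Put $A'=CD/q+E$. Working modulo one, we change the first triple in five steps.

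(i) Replace $A$ by $A'$ in both places where it occurs. This is undetectable by \textbf{(A1)}, applied to one column at a time, because a test can sample $(s,Z,e)$ itself.

(ii) The last entry is now $C(Ds)/q+Es+e$. Delete the term $Es$. Conditioning on everything except $e$ shows that the cost in TV is at most $\E\|Es\|/\eta\le\vartheta\sqrt{mp}/\eta=o(1)$.

(iii) Replace $Ds$ by an independent uniform $t\in\Z_q^d$. To bound the cost, let $\imath=\log(2^p\,\Prob(s\mid Z))$. Its mean is $I(s;Z)$, and its negative part has mean at most one. So $\Prob(\imath>p/4)\le4(I(s;Z)+1)/p=o(1)$. Given $Z$, let $\nu$ be the conditional law of $s$ restricted to $\{\imath\le p/4\}$. Its atoms are at most $2^{-p}e^{p/4}\le e^{-2p/5}$. Since $q$ is an odd prime, $\Prob_D(Ds=Ds')=q^{-d}$ for distinct $s,s'\in\{\pm1\}^p$. The Cauchy--Schwarz inequality, as in the leftover hash lemma \citep{HILL99}, now gives
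\[
\E_D\sum_{w\in\Z_q^d}\Big|\nu\{s:Ds=w\}-q^{-d}\nu(\{\pm1\}^p)\Big|\le\big(q^de^{-2p/5}\big)^{1/2}=o(1).
\]
Thus $(Z,D,Ds)$ is within $o(1)$ of $(Z,D,t)$ in TV.

(iv) Replace $Ct/q+e$ by $u$. This is undetectable by \textbf{(A1)}, because $\eta\ge\vartheta$ and a test can add the extra noise itself.

(v) Replace $A'$ by $A$, as in step (i).
\end{proof}

\subsection{Generating the Data from Three Types of Trial}\label{sec:trials}

Write
\[
\beta^{(1)}=R\,Us,
\]
where $s$ is uniform on $\{\pm1\}^p$, $U$ is a Haar orthogonal matrix, and $pR^2\sim\chi^2_p$, all independent. This gives $\beta^{(1)}\sim\normal(0,I_p)$. We condition on $R\in[1/2,2]$, which changes the law by $e^{-\Omega(p)}$ in TV.

Let $z=\ip x{\beta^{(1)}}$. Given the signals and $X_i=x$, the density of $Y_i$ is
\begin{equation}
b(y\mid x)+\alpha\phi_\sigma(y-z),\qquad
b(y\mid x):=\alpha\sum_{l=2}^L\phi_\sigma\big(y-\ip x{\beta^{(l)}}\big)+\kappa\phi_T(y).
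\label{eq:density}
\end{equation}
The background $b$ does not involve $\beta^{(1)}$. The reduction uses the particular form of \textbf{(M1)} and \textbf{(M2)} only through the following lower bound on it. Let $c_0=1/800$ in \textbf{(M1)} and $c_0=\kappa/10$ in \textbf{(M2)}, and put $b_0=c_0/T$. Note that $c_0\le1/20$.

\begin{lemma}\label{lem:floor}
With probability $1-p^{-\omega(1)}$ over $X\sim\normal(0,I_p/p)$ and the signals, $b(y\mid X)\ge2b_0$ for all $y\in[-T,T]$.
\end{lemma}

\begin{proof}
In \textbf{(M2)}, $\kappa\phi_T(y)\ge\kappa\phi_1(1)/T\ge2b_0$ on $[-T,T]$.

In \textbf{(M1)}, we have $\|X\|\in[1/2,2]$ with probability $1-e^{-\Omega(p)}$. Fix such an $X$. The variables $\ip X{\beta^{(l)}}$, $l>L/2$, are i.i.d.~$\normal(0,T^2\|X\|^2)$, with density at least $1/(10T)$ on $[-T,T]$. Divide $[-T,T]$ into intervals with lengths in $[\sigma/2,\sigma]$. The expected number of these variables in each interval is at least $L\sigma/(40T)$. By the Chernoff bound, every interval contains at least $L\sigma/(80T)$ of them, except with probability
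\[
(4T/\sigma)\exp\big(-L\sigma/(320T)\big)=p^{-\omega(1)}.
\]
The variables in the interval containing $y$ then contribute at least $\phi_1(1)/(80T)\ge1/(400T)$ to $b(y\mid X)$.
\end{proof}

Fix $\Gamma\ge1$ such that
\begin{equation}
13\,\alpha\Gamma\le b_0,
\label{eq:Gamma}
\end{equation}
and let $\ind$ be the indicator of $[-T,T]$. A \emph{trial} draws $X\sim\normal(0,I_p/p)$ and a uniform type in $\{0,1,2\}$. It then either produces a response $Y$ or is discarded. To \emph{draw from a sub-density} means to discard the trial with the missing probability. With $z=\ip X{\beta^{(1)}}$, the three types are as follows.

\begin{itemize}
\item \textbf{Type 0 (background).} Draw $Y$ from the sub-density $(b(y\mid X)-2b_0\ind(y))_+$.
\item \textbf{Type 1 (low frequencies).} Draw $Y$ uniformly from $[-T,T]$, and keep it with probability
\[
\pi(Y,z)=2T\big(b_0+\alpha K(Y-z)\big).
\]
\item \textbf{Type 2 (high frequencies).} Draw $(\omega,\Pi)$ from Lemma \ref{lem:decomp}, compute the phase $\theta=\omega z \bmod 1$, and draw $Y$ from the sub-density
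\[
f_\theta(y)=\ind(y)\big(b_0+13\alpha\Gamma\,[\Pi(\omega y-\theta)-1]\big).
\]
\end{itemize}

These rules are well defined. By \eqref{eq:K} and \eqref{eq:Gamma}, we have $\pi\in[c_0,3c_0]$ and $f_\theta\ge0$. Whole periods of $\Pi-1$ integrate to zero, so $\int f_\theta\le(2T+1)b_0<1$. Covering $[-T,T]$ by at most $2T\omega+1$ periods also gives
\begin{equation}
\int|f_{\theta+e}-f_\theta|\le b_0(2T+1)\frac{4|e|}\sigma\le\frac{|e|}\sigma .
\label{eq:shift}
\end{equation}

Let $\mathcal E_1$ be the experiment that runs $m=4n+p$ independent trials and outputs the first $n$ pairs $(X,Y)$ that are kept. If fewer are kept, it outputs a fixed dataset.

\begin{lemma}\label{lem:sim}
The output of $\mathcal E_1$ is within $o(1)$ in TV of the data from the model, jointly with $(R,U,s)$ and the other signals.
\end{lemma}

\begin{proof}
Condition on these variables, and take densities with respect to the product of $\normal(0,I_p/p)$ and Lebesgue measure. By \eqref{eq:decomp}, a trial produces $(x,y)$ with sub-density $\tilde f/3$, where
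\begin{equation}
\tilde f(x,y)=\max\{b(y\mid x),\,2b_0\ind(y)\}+\alpha\ind(y)\phi_\sigma(y-z).
\label{eq:tildef}
\end{equation}
Let $\Delta$ be the $L^1$ distance between $\tilde f$ and \eqref{eq:density}. Lemma \ref{lem:floor} and $R^2+\sigma^2\le5$ give
\[
\E\Delta\le p^{-\omega(1)}+2e^{-T^2/10}=O(p^{-2a}).
\]
The kept pairs are i.i.d.~with density proportional to $\tilde f$, and this law is within $\Delta$ of \eqref{eq:density} in TV. Each trial is kept with probability at least $(1-\Delta)/3$, so at least $n$ are kept with probability $1-o(1)$. The total error is at most $n\,\E\Delta+o(1)=o(1)$.
\end{proof}

We next bound the information in the trials of type 1. The \emph{record} of such a trial consists of $X$, $Y$ and the decision to keep or discard. Fix $R$ and $U$, and let $Q_s$ be the law of one record. Let $Q_0$ be its law when $\pi(Y,z)$ is replaced by
\[
\pi_0(Y)=2T\big(b_0+\alpha\bar K(Y)\big),\qquad \bar K=K*\phi_R .
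\]
Since $z\sim\normal(0,R^2)$, the function $\pi_0$ is the mean of $\pi$ over $X$. It does not depend on $s$. Define
\[
\chi=8\alpha^2\Gamma/b_0 .
\]

\begin{lemma}\label{lem:low}
For $s,s'\in\{\pm1\}^p$ and $\rho=\ip s{s'}/p$, we have
\[
\E_{Q_0}\Big[\frac{dQ_s}{dQ_0}\,\frac{dQ_{s'}}{dQ_0}\Big]=1+H(\rho),
\]
where $|H(\rho)|\le\chi$ for all $\rho$, and $|H(\rho)|\le8\alpha^2|\rho|/b_0$ for $|\rho|\le1/2$. In particular, $\mathrm{KL}(Q_s\|Q_0)\le\chi$.
\end{lemma}

\begin{proof}
Let $z,z'$ be centered jointly Gaussian variables with variance $R^2$ and correlation $\rho$. Summing over the two possible decisions gives the stated identity, with
\[
H(\rho)=2T\alpha^2\int_{-T}^T\frac{\Cov\big(K(y-z),K(y-z')\big)}{\pi_0(y)(1-\pi_0(y))}\,dy .
\]
By the Hermite expansion, the covariance at each $y$ is a power series in $\rho$ with nonnegative coefficients and no constant term. The same is then true of $H$. Therefore $|H(\rho)|\le H(1)$ always, and $|H(\rho)|\le2|\rho|H(1/2)$ for $|\rho|\le1/2$.

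For $\rho\ge0$, use $\pi_0(1-\pi_0)\ge Tb_0/2$, extend the integral to $\reals$, and apply Plancherel's identity:
\[
H(\rho)\le\frac{4\alpha^2}{b_0}\,\E\int_\reals K(y-z)K(y-z')\,dy
=\frac{4\alpha^2}{b_0}\int_{-\Gamma}^\Gamma g(\xi)^2e^{-4\pi^2R^2(1-\rho)\xi^2}d\xi .
\]
The last integral is at most $2\Gamma$ when $\rho=1$. Since $R\ge1/2$, it is at most $\sqrt{2/\pi}<1$ when $\rho=1/2$. Finally, the KL divergence is at most the $\chi^2$ divergence, which equals $H(1)$.
\end{proof}

\subsection{Removing the High Frequencies}\label{sec:remove}

In this section, and in the proofs of the two lower bounds, assume the hypotheses of Theorem \ref{thm:est} and take
\[
\Gamma=T\sqrt p .
\]
Then \eqref{eq:Gamma} holds for large $p$, because $L\ge\sqrt p\log^2p$. The assumption on $n$ gives
\begin{equation}
m\chi=O\Big(\frac{(n+p)\sqrt p\log p}{L^2}\Big)=o(p),\qquad \frac{m\alpha^2}{b_0}=o(\sqrt p).
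\label{eq:budget}
\end{equation}

Let $\mathcal E_2$ be the experiment $\mathcal E_1$ with every phase $\theta$ replaced by an independent uniform element of $\torus$. In both experiments we also generate a weak hint
\[
h=p^{-1/4}s+\zeta,
\]
where $\zeta\sim\normal(0,I_p)$ is independent of everything else. The hint will let a test check an estimate without knowing $s$.

\begin{lemma}\label{lem:remove}
The output dataset, together with $(\beta^{(2)},\dots,\beta^{(L)},U,h)$, is indistinguishable between $\mathcal E_1$ and $\mathcal E_2$.
\end{lemma}

\begin{proof}
Let $W$ consist of $R$, $U$, the signals $\beta^{(2)},\dots,\beta^{(L)}$, the types of all trials, the outcomes of the trials of type 0, and the pairs $(\omega_i,\Pi_i)$ of the trials of type 2. Then $W$ is independent of $s$. Let $Z$ consist of $W$, the records of the trials of type 1, and $h$. The pair $(s,Z)$ is efficiently samplable. Given $W$, compare the law of the records and the hint with a product of copies of $Q_0$ and $\normal(0,I_p)$. By Lemma \ref{lem:low} and \eqref{eq:budget},
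\[
I(s;Z)\le m\chi+\sqrt p/2=o(p).
\]
Thus Lemma \ref{lem:leak} applies, and we use it with $\eta=p^{-3a}$.

Given a triple $(Z,A,\theta)$ with $\theta\in\torus^m$, we complete each trial $i$ of type 2 as follows. Put $\tau_i=\omega_iR/\sqrt p\ge T/2$. Draw $w_i$ from $\normal(0,\tau_i^2I_p)$ conditioned on $w_i\equiv A_i \pmod 1$, where $A_i$ is the $i$th row of $A$. Its coordinates are independent one-dimensional discrete Gaussians. Set
\[
X_i=Uw_i/(\omega_iR),
\]
and draw $Y_i$ from the sub-density $f_{\theta_i}$. None of these steps uses $s$. Since $s$ has integer entries,
\begin{equation}
\omega_i\ip{X_i}{\beta^{(1)}}=\ip{w_i}s\equiv\ip{A_i}s\pmod 1 .
\label{eq:phase}
\end{equation}

By Poisson summation, the TV distance between $\normal(0,\tau_i^2)$ modulo one and the uniform law is at most $\sum_{k\ge1}e^{-2\pi^2k^2\tau_i^2}\le2p^{-90a}$. At a cost of $2mp\cdot p^{-90a}=o(1)$ in TV, we may therefore assume that the entries of these rows of $A$ are wrapped Gaussians. The features $X_i$ of the trials of type 2 are then exactly $\normal(0,I_p/p)$, independently of each other and of $(s,Z)$.

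If $\theta$ is uniform, the construction is now $\mathcal E_2$. If $\theta=As+e$, then by \eqref{eq:phase} it is $\mathcal E_1$ with the $i$th phase perturbed by $e_i$. By \eqref{eq:shift}, these perturbations cost at most $m\eta/\sigma\le5p^{-a}$ in TV. An efficient test that separates the two experiments would thus contradict Lemma \ref{lem:leak}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pf_est}

Run the algorithm on the output of $\mathcal E_1$ or $\mathcal E_2$, and write $\E_1$ and $\E_2$ for the corresponding expectations. The length $J$ of its list is polynomially bounded. Put $\tilde v_j=U^\top v_j$, and define
\[
V=\max_j\frac{|\ip{v_j}{\beta^{(1)}}|}{\|\beta^{(1)}\|}=\max_j\frac{|\ip{\tilde v_j}s|}{\sqrt p},
\qquad
\widehat V=\min\Big\{1,\ p^{-1/4}\max_j|\ip{\tilde v_j}h|\Big\}.
\]
The algorithm does not see $h$, so $\zeta$ is independent of the unit vectors $\tilde v_j$. In both experiments,
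\[
\E|\widehat V-V|\le p^{-1/4}\,\E\max_j|\ip{\tilde v_j}\zeta|\le p^{-1/4}\sqrt{2\log(2J)}=o(1).
\]
Apply Lemma \ref{lem:remove} to the test that accepts with probability $\widehat V$. This gives $\E_1V\le\E_2V+o(1)$.

In $\mathcal E_2$, the list $\tilde v=(\tilde v_1,\dots,\tilde v_J)$ is a function of $W$, the records of type 1, and randomness independent of $s$. Hence $I(s;\tilde v)\le m\chi$. Let $s'$ be a copy of $s$ independent of $\tilde v$. For a unit vector $w$, the variable $\ip w{s'}$ is sub-Gaussian with variance proxy one, so $\E e^{\ip w{s'}^2/4}\le\sqrt2$. The Donsker--Varadhan inequality yields
\[
\frac p4\,\E_2V^2\le I(s;\tilde v)+\log\E\max_je^{\ip{\tilde v_j}{s'}^2/4}\le m\chi+\log(\sqrt2J)=o(p).
\]
Thus $\E_2V\to0$, and so $\E_1V^2\le\E_1V\to0$. Lemma \ref{lem:sim} transfers this conclusion to the model. \qed

\subsection{Proof of Proposition \ref{prop:scan}}\label{sec:pf_scan}

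With probability tending to one, all signals have norm at most $2T\sqrt p$, and all their pairwise distances are at least $\sqrt p$. Fix such signals. Let $\psi(t)=(1-t^2)e^{-t^2/2}$. Then $|\psi|\le1$, and for $N\sim\normal(0,\tau^2)$,
\[
\E\psi(N)=(1+\tau^2)^{-3/2},\qquad \E\psi(N)^2=O(\min\{1,1/\tau\}).
\]
For $v\in\reals^p$ define
\[
F(v)=\frac1n\sum_{i=1}^n\psi\Big(\frac{Y_i-\ip{X_i}v}\sigma\Big),\qquad
\mathrm{dist}(v)=\min_l\frac{\|v-\beta^{(l)}\|}{\sqrt p}.
\]
Given the label $l$, the residual $Y_i-\ip{X_i}v$ is a centered Gaussian with variance $\sigma^2+\|v-\beta^{(l)}\|^2/p$. This variance is at least $1/4$ for every signal except the nearest one. The residual of an outlier is also a centered Gaussian with variance at least $1/4$. Since $\sigma^3\le L^{-3/2}=o(\alpha)$, we obtain, uniformly in $v$,
\[
\E F(v)=\alpha\big(2+\mathrm{dist}(v)^2/\sigma^2\big)^{-3/2}+o(\alpha).
\]
Moreover, each summand of $F(v)$ has variance $O(\alpha+\sigma)$.

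Take a $\sigma\sqrt p$-net of the ball of radius $2T\sqrt p$ with at most $(1+4T/\sigma)^p=e^{O(p\log p)}$ points. By Bernstein's inequality,
\[
\Prob\big(|F(v)-\E F(v)|>\alpha/20\big)\le2\exp\big(-\Omega(n\alpha^2/(\alpha+\sigma))\big).
\]
For large $C_a$, a union bound shows that with probability tending to one no point of the net has such a deviation. Retain the points with $F(v)\ge\alpha/8$. Since $3^{-3/2}-1/20>1/8>6^{-3/2}+1/20$, every point with $\mathrm{dist}(v)\le\sigma$ is retained, and none with $\mathrm{dist}(v)\ge2\sigma$ is. The retained points form $L$ well-separated clusters, one around each signal. Output one point from each cluster. \qed

\subsection{Proof of Theorem \ref{thm:det}}\label{sec:pf_det}

\paragraph{Proof of part 1.}
Let $\mathcal E_3$ be the experiment $\mathcal E_2$ with $\pi$ replaced by $\pi_0$. By Lemmas \ref{lem:sim} and \ref{lem:remove}, the input of the test under $\mathsf H_1$ is indistinguishable from its input under $\mathcal E_2$. It remains to compare $\mathcal E_2$ with $\mathcal E_3$, and $\mathcal E_3$ with $\mathsf H_0$.

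Condition on $W$, and let $m_1\le m$ be the number of trials of type 1. Their records have law $\E_sQ_s^{\otimes m_1}$ in $\mathcal E_2$ and $Q_0^{\otimes m_1}$ in $\mathcal E_3$. The other trials are independent of these records and have the same law in both experiments. Let $s,s'$ be independent and $\rho=\ip s{s'}/p$. By Lemma \ref{lem:low} and Hoeffding's inequality, the second moment of the likelihood ratio is
\[
\E(1+H(\rho))^{m_1}\le\E\exp\big(8m\alpha^2|\rho|/b_0\big)+2e^{m\chi-p/8}.
\]
The variable $\sqrt p\,\rho$ is sub-Gaussian with variance proxy one, so \eqref{eq:budget} shows that the right side tends to one. Hence the inputs of the test in $\mathcal E_2$ and $\mathcal E_3$ are within $o(1)$ in TV.

In $\mathcal E_3$, a trial produces a pair with sub-density $\tilde f/3$, where $\tilde f$ is \eqref{eq:tildef} with $\phi_\sigma(y-z)$ replaced by $\bar K(y)$. Under $\mathsf H_0$, the density is $b(y\mid x)+\alpha\phi_{\sqrt{R^2+\sigma^2}}(y)$. Fourier inversion gives
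\[
\sup_y\big|\bar K(y)-\phi_{\sqrt{R^2+\sigma^2}}(y)\big|\le2\int_\Gamma^\infty e^{-\pi^2\xi^2/2}d\xi\le e^{-\Gamma^2}.
\]
The proof of Lemma \ref{lem:sim} therefore applies, with $2Te^{-\Gamma^2}$ added to $\Delta$. It shows that the input of the test in $\mathcal E_3$ is within $o(1)$ in TV of its input under $\mathsf H_0$.

\paragraph{Proof of part 2.}
Fix signals with norms at most $2T\sqrt p$ and with $\|\beta^{(1)}\|^2/p\in[3/4,2]$. This event has probability tending to one. Define
\[
M_i=pY_iX_i-\alpha\sum_{l=2}^L\beta^{(l)}.
\]
The mean $\mu$ of $M_i$ is $\alpha\beta^{(1)}$ under $\mathsf H_1$ and zero under $\mathsf H_0$. Since $\E Y_i^4=O(T^4)$, the Cauchy--Schwarz inequality shows that its covariance $\Sigma$ has operator norm $O(T^2p)$.

Let $\bar M$ and $\bar M'$ be the averages of the $M_i$ over two disjoint sets of $n'=\lfloor n/2\rfloor$ observations. The statistic $\ip{\bar M}{\bar M'}$ has mean $\|\mu\|^2$ and variance
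\[
\frac{\mathrm{Tr}(\Sigma^2)}{n'^2}+\frac{2\mu^\top\Sigma\mu}{n'}
=O\Big(\frac{T^4p^3}{n^2}+\frac{T^2\alpha^2p^2}n\Big)=o(\alpha^4p^2).
\]
By Chebyshev's inequality, comparing it with $\alpha^2p/2$ gives a test with vanishing error probabilities. \qed

\medskip
The same bound on $\Sigma$ gives $\E\|\bar M-\mu\|^2=O(T^2p^2/n)$. This is $o(\alpha^2p)$ when $n\gg L^2p\log p$, which proves the claim about estimation made after Theorem \ref{thm:det}.

\subsection{Proof of Proposition \ref{prop:full}}\label{sec:pf_full}

Use the trials of Section \ref{sec:trials} with $\Gamma=p^\varepsilon$. Condition \eqref{eq:Gamma} holds for large $p$, and
\[
m\chi=O\big(p^{1-2\varepsilon}\sqrt{\log p}\big).
\]
Let the secret of the oracle play the role of $\beta^{(1)}$, and sample the other signals. Obtain the feature and the phase of each trial of type 2 from \eqref{eq:oracle}. Let $P$ be the law of the resulting experiment, conditioned on $R\in[1/2,2]$. Let $\mathcal S$ be the event that the list produced by the estimator contains a vector with normalized squared correlation at least $c$. By Lemma \ref{lem:sim} and \eqref{eq:shift}, $P(\mathcal S)\ge c/2$ for large $p$.

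Only the trials of type 1 require knowledge of the secret. Let $P'$ be the law obtained by keeping each of them with the constant probability $2c_0$ instead. This experiment can be run efficiently using only the oracle. By \eqref{eq:K}, the $\chi^2$ divergence between the two laws of one record is at most
\[
\frac{2T\alpha^2\int K^2}{2c_0(1-2c_0)}\le\chi .
\]
Hence $\mathrm{KL}(P\|P')\le m\chi$. Data processing gives $\mathrm{KL}(P\|P')\ge P(\mathcal S)\log(1/P'(\mathcal S))-\log2$, so
\[
P'(\mathcal S)\ge\exp\big(-2(m\chi+\log2)/c\big).
\]
Output a uniformly chosen member of the list. This loses a factor $J$, and removing the conditioning on $R$ loses at most a factor $2$. The success probability exceeds $\exp(-p^{1-\varepsilon})$ for large $p$. \qed

\appendix
\section{Implementation Details}\label{app:precision}

The reductions were described with real numbers. They use Gaussian and uniform variables, a Haar matrix obtained by orthonormalizing Gaussian vectors, and the following one-dimensional operations.

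A trial of type 0 is generated by drawing from the Gaussian mixture $b/(1-\alpha)$ and keeping the result with probability $(1-\alpha)(1-2b_0\ind/b)_+$. The sum $S(\xi)$ consists of two arithmetic progressions and has a closed form. The factor $g(\omega)$ in the sampler of Lemma \ref{lem:decomp} ensures that $\omega\le\max\{3\Gamma,p/\sigma\}$, except with exponentially small probability. The sub-densities $f_\theta$ are explicit and polynomially bounded, and the discrete Gaussians have polynomially bounded widths. Each can therefore be sampled in polynomial time by inverting its distribution function, after truncating exponentially small tails.

All these operations can be carried out to any polynomial number of bits. The continuous variables involved have polynomially bounded one-dimensional densities. If the estimator reads $B$ bits of each input, a sufficiently large working precision, polynomial in $B$ and $p$, changes the law of the bits it reads by an exponentially small amount in TV. For Proposition \ref{prop:full}, we take this amount to be below $e^{-p}$.

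\end{document}
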